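# Exactly Calibrated Individualized Dose Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability dose interval (PDI) should contain only doses at which a patient does well with probability at least $\alpha$. Existing theory bounds the risk of an estimated PDI but does not say whether the estimate keeps this promise. We ask whether it can, in finite samples and in many overlapping subgroups at once, when each patient has been observed at only one dose. For one-sided intervals and a known propensity score, it can. We draw a random number of intervals from a Gibbs posterior and report their intersection with probability $\alpha$ and their union otherwise. The success probability at the boundary is then exactly $\alpha$ under every weighting of patients in a chosen $k$-dimensional space, for all sample sizes and dose-response curves. Under regularity conditions the cost in risk is of order $(k/n)^{2/3}$, and every exactly calibrated rule pays this cost at every regular distribution. For two-sided intervals, no distribution-free valid rule is consistent, and the lowest attainable level is $(1+\alpha)/2$.

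## 1 INTRODUCTION

Clinical guidelines often recommend a range of doses and leave the final choice to the physician. Chen, Li and Yu (2022) individualized such ranges through the PDI, and proposed a weighted classification loss for learning it. Their probability guarantee concerns the population minimizer of that loss. A patient, however, receives an interval estimated from finitely many records. We would like that interval to have its stated success probability, and to keep it among the elderly, among patients with kidney disease, and in other overlapping groups.

Conformal prediction gives guarantees of this kind when one can check, for each past patient, whether a candidate recommendation would have succeeded. Dose data do not allow this check. With a continuous treatment, almost surely no patient has received the dose that a given policy recommends.

We show that an exact guarantee is available nonetheless (Theorem 4.1), and we determine its cost up to constants (Theorems 4.2 and 4.3). An error in the propensity score affects the guarantee only through its product with the estimation error (Theorem 4.4). Two-sided intervals behave differently: their cost does not vanish as the sample grows (Theorems C.1 and C.2).

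## 2 PROBLEM SETUP

### 2.1 Settings and Assumptions

We observe i.i.d. triples $(X_i,A_i,Y_i)$, $i\le n$, of covariates, a dose in $[0,1]$ and an outcome. We assume consistency of potential outcomes and no unmeasured confounding. The dose has conditional density $p(a|x)$, the generalized propensity score. Fix an outcome threshold $S$ and a level $\alpha\in(0,1)$, and put
$$B=I(Y>S),\qquad \eta(x,a)=P\{Y(a)>S\mid X=x\}.$$

A lower bound $f(x)\in[0,1]\cup\{\pm\infty\}$ defines the interval $\{a\in[0,1]:a\ge f(x)\}$. The value $+\infty$ recommends nothing and so makes no false promise. We set $\eta(x,+\infty)=1$, as one does for an infinite conformal prediction set. The value $-\infty$ recommends every dose, and we charge it as a failure: $\eta(x,-\infty)=0$.

The risk of Chen, Li and Yu is $R(f)=E[\ell(f(X);A,B)/p(A|X)]$, where
$$\ell(t;a,b)=\alpha(1-b)I(t\le a)+(1-\alpha)\,b\,I(t>a).$$

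Let $\mathcal G$ be a $k$-dimensional space of bounded functions of $x$ that contains the constants. A possibly randomized estimate $\hat f$ is **exactly calibrated** on $\mathcal G$ if
$$E\big[g(X)\{\eta(X,\hat f(X))-\alpha\}\big]=0\qquad\text{for all }g\in\mathcal G. \tag{1}$$
The expectation is over the sample, the randomization and a new patient $X$. When $g$ indicates a subgroup, (1) says that the boundary dose succeeds in that subgroup with probability exactly $\alpha$.

An estimated interval $\hat I$ is **valid** on $\mathcal G$ if, with $\inf\emptyset=1$,
$$E\Big[g(X)\Big\{\inf_{a\in\hat I(X)}\eta(X,a)-\alpha\Big\}\Big]\ge0\qquad\text{for all nonnegative }g\in\mathcal G. \tag{2}$$
This covers every way of using the covariates to choose a dose in the interval. If each $\eta(x,\cdot)$ is nondecreasing, then (1) implies (2).

A coin toss between $+\infty$ and $-\infty$ satisfies (1) and is useless. The problem is to achieve (1) together with a small risk.

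### 2.2 Related work

**Dose learning.** Chen, Li and Yu (2022) extended the method of Chen, Zeng and Kosorok (2016) to intervals. They obtained excess risk $n^{-\delta/(2\delta+d)}$ for boundaries of smoothness $\delta$ in $d$ covariates. Park, Chen and Yu (2023) treated two-sided intervals directly. These are risk guarantees. For monotone curves the data have the form of current status data, where cube-root rates are classical (Groeneboom and Wellner, 1992).

**Conformal methods.** The closest result is that of Gibbs, Cherian and Candès (2025). They extended conformal prediction (Vovk et al., 2005) to give exact coverage over a finite-dimensional class of weights, and (1) is modeled on their criterion. Here their method would require observing each patient's minimum effective dose. Conformal risk control (Angelopoulos et al., 2024) similarly needs each patient's loss at every candidate threshold. Angelopoulos (2026) obtains multigroup guarantees for convex empirical risk minimization, up to a stability term. Verhaeghe et al. (2024) predict the outcome at a given dose.

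When the learner chooses doses sequentially, a target success rate can be approached in the long run (Durham and Flournoy, 1994; Gollapudi et al., 2026). We know of no published rule that achieves (1) with vanishing excess risk from a fixed sample of dose data.

**Borrowed ideas.** Combining a first-order condition with exchangeability is the scheme of Gibbs et al. The PDI loss has no useful derivative, so we use the translation invariance of a posterior in its place. Shift arguments for the location of a maximum appear in Pimentel (2014). Our risk bound follows the usual analysis of Gibbs posteriors (Zhang, 2006; Catoni, 2007), which Syring and Martin (2017) applied to clinical thresholds. Our lower bound is of Cramér–Rao type; see Derumigny and Schmidt-Hieber (2023) for related arguments. Theorem C.2 hides heterogeneity in the covariates, as in Barber (2020).

## 3 CALIBRATED POLICY LEARNING FOR PDI

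### 3.1 A Gibbs Posterior for the PDI Loss

Fix a pilot boundary $f_0$ with values in $[0,1]$, a working propensity score $q$, and $\rho\in(0,1/4]$ with $q\ge\rho$. Both $f_0$ and $q$ may come from independent data, and $f_0\equiv1/2$ is allowed. Let $\phi=(\phi_1,\dots,\phi_k)$ be a basis of $\mathcal G$ and write $f_\theta=f_0+\theta^\top\phi$. The method does not depend on the basis. Put
$$\kappa=\tfrac12\min(\alpha,1-\alpha),\qquad \lambda=\frac{\kappa\rho}{1-\rho},\qquad \omega(t)=\operatorname{dist}(t,[0,1]).$$

Independently for each patient, draw $T_i\sim\text{Bernoulli}\{\rho/q(A_i|X_i)\}$. Patients with $T_i=1$ are *retained* and contribute the PDI loss. The others are *discarded* and serve only to keep the boundary near the dose range:
$$\ell_i(t)=T_i\,\ell(t;A_i,B_i)+(1-T_i)\,\lambda\,\omega(t).$$
For $\beta\in(0,1]$, define
$$\Pi(d\theta)\propto\exp\Big\{-\beta\sum_{i=1}^n\ell_i(f_\theta(X_i))\Big\}\,d\theta. \tag{3}$$
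Since $\ell$ is bounded, $\Pi$ is proper exactly when the vectors $\phi(X_i)$ of the discarded patients span $\mathbb R^k$.

### 3.2 Algorithm for One-sided PDI

Put $\alpha_1=\alpha$, $\alpha_0=1-\alpha$ and $\gamma_j=1-e^{-\beta\alpha_j}$. Write $P^*$ for probability given the data and the $T_i$.

1. Draw $(J,M)$ with
$$P^*(J=j,M=m)=\frac{\gamma_j^m}{\beta m},\qquad j\in\{0,1\},\ m\ge1.$$
Summing the logarithmic series gives $P^*(J=j)=\alpha_j$.

2. Draw $\theta_1,\dots,\theta_M$ independently from $\Pi$. Set $\bar f=\max_m f_{\theta_m}$ if $J=1$, and $\bar f=\min_m f_{\theta_m}$ if $J=0$. These are the boundaries of the intersection and of the union of the sampled intervals.

3. Let $O_x$ be the event that $\Pi$ is improper or $\bar f(x)\notin[0,1]$. Off $O_x$, output $\hat f(x)=\bar f(x)$. On $O_x$, output $+\infty$ with probability
$$\nu(x)=\frac{P^*(J=1,O_x)+\kappa\tau(x)}{P^*(O_x)},$$
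and $-\infty$ otherwise.

Here $\tau(x)=\Pi^x\{f_\theta(x)>1\}-\Pi^x\{f_\theta(x)<0\}$, where $\Pi^x$ is (3) with $x$ added as a discarded patient. We set $\tau(x)=0$ if $\Pi^x$ is improper. Supplement A shows that $\nu(x)\in[0,1]$.

The formula for $\nu$ is needed only for equality in (1). If one always outputs $+\infty$ on $O_x$, then (1) holds with "$\ge$" for $g\ge0$. This simpler rule uses fewer than two posterior draws on average and needs no refitting for a new patient.

### 3.3 Generalized Propensity Score

In a randomized trial one takes $q=p$. The retained doses are then uniform and independent of the covariates, and this is what makes (1) exact. In an observational study $q$ is an estimate. We write $r(x,a)=p(a|x)/q(a|x)$ and track its effect.

## 4 THEORETICAL RESULTS

This section treats one-sided intervals, with proofs in Supplement B. Two-sided intervals are treated in Supplement C. The following conditions, with a constant $K$, are used only for rates.

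**(A1)** There is a function $f^*$ with $1/K\le f^*\le1-1/K$ such that, for all $x$ and all $a\ne f^*(x)$ in $[0,1]$,
$$\frac1K\le\frac{\eta(x,a)-\alpha}{a-f^*(x)}\le K.$$

**(A2)** The space $\mathcal G$ has a basis $\phi$, orthonormal in $L_2(P_X)$, with $\|\phi(x)\|^2\le Kk$ for all $x$.

**(A3)** $|r-1|\le\zeta\le1/2$.

Condition (A1) is a quantitative form of the unique-crossing conditions of Chen, Li and Yu, and $f^*$ is the true PDI boundary. Condition (A2) excludes subgroups much rarer than $1/k$. Positive constants $c,C$ depend only on $\alpha,\rho,K$.

### 4.1 Exact Calibration

**Theorem 4.1.** *If $q=p$, then $\hat f$ satisfies (1). This holds for every $n$, every $\beta\in(0,1]$, every pilot, every covariate distribution and every measurable $\eta$.*

The curves need not be monotone or continuous, and the true boundary need not lie in $f_0+\mathcal G$.

### 4.2 Convergence Rate

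Let $\varepsilon_0=\min_{g\in\mathcal G}\|f_0+g-f^*\|_2$, with the norm of $L_2(P_X)$.

**Theorem 4.2.** *Assume (A1)–(A3), $n\ge3$ and $k\le n/(\log n)^2$. With $\beta=(k/n)^{1/3}$,*
$$E\,R(\hat f)-R(f^*)\le C\{(k/n)^{2/3}+\varepsilon_0^2\}.$$
*The same bound holds for $E\{\eta(X,\hat f(X))-\alpha\}^2$ and for $P(|\hat f(X)|=\infty)$. Moreover, $\varepsilon_0^2\le C\{R(f_0)-R(f^*)\}$.*

Thus any pilot, including the estimator of Chen, Li and Yu clipped to $[0,1]$, can be calibrated while keeping its rate up to the term $(k/n)^{2/3}$. That term cannot be removed.

**Theorem 4.3.** *Let $P$ satisfy (A1) and (A2), with $k\le n$, $p\le K$, and $\eta(x,a')-\eta(x,a)\ge(a'-a)/K$ for $0\le a<a'\le1$. Let $\tilde f$ be any rule that satisfies (1) under all distributions with nondecreasing curves and the same law of $(X,A)$ as $P$. Then, under $P$,*
$$E\,R(\tilde f)-R(f^*)\ge c\,(k/n)^{2/3}.$$

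This is stronger than a minimax bound. It holds at each such $P$, even for a rule designed with that $P$ in mind. Theorem 4.2 with $f_0=f^*$ matches it.

**Theorem 4.4.** *Under the conditions of Theorem 4.2, for all $g\in\mathcal G$,*
$$\big|E[g(X)\{\eta(X,\hat f(X))-\alpha\}]\big|\le C\,\zeta\,\|g\|_2\,\{(k/n)^{1/3}+\varepsilon_0\}.$$

## 5 EXAMPLES

We give two consequences of the theory, taking $q=p$ and assuming (A1) for the rates. We report no numerical experiments.

### 5.1 Overlapping Comorbidities

Let $\mathcal G$ be spanned by the constant and $k-1$ comorbidity indicators, whose covariance matrix has smallest eigenvalue $\sigma^2>0$. Centering and whitening gives $\|\phi\|^2\le1+(k-1)/\sigma^2$, so (A2) holds. The boundary dose succeeds with probability exactly $\alpha$ among patients with, and among patients without, each comorbidity. The cost is of order $(k/n)^{2/3}$.

Calibrating separately in each comorbidity profile is far more expensive. With $2^{k-1}\le n$ equally likely profiles, Theorem 4.3 gives a cost of at least $c(2^{k-1}/n)^{2/3}$.

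### 5.2 Smooth Boundaries

Suppose $X$ has a density on $[0,1]^d$ bounded away from zero and infinity, and $f^*$ is $\delta$-Hölder. Take $f_0\equiv1/2$, and let $\mathcal G$ consist of piecewise polynomials of degree $\lfloor\delta\rfloor$ on a regular grid. Then (A2) holds and $\varepsilon_0=O(k^{-\delta/d})$. Choosing $k\asymp n^{d/(3\delta+d)}$ gives
$$E\,R(\hat f)-R(f^*)=O\big(n^{-2\delta/(3\delta+d)}\big).$$
This is the usual rate for estimating such a boundary without any calibration requirement (Mammen and Tsybakov, 1999). Exact calibration on the whole growing space $\mathcal G$ therefore costs nothing in rate.

## 6 CONCLUSION

An estimated one-sided PDI can keep its stated success probability exactly, across $k$ overlapping weightings of the population, at an optimal cost of order $(k/n)^{2/3}$. For two-sided PDIs, distribution-free validity is incompatible with consistency.

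The guarantee has limits. It averages over the sample and over patients within each subgroup, as conformal guarantees do. Exactness needs a known propensity score, and poor overlap leaves few retained patients. Finally, the density (3) is piecewise log-linear on an arrangement of at most $2n$ hyperplanes, and we have not shown that it can be sampled in time polynomial in $k$.

---

# Supplementary Material

## A ALGORITHM FOR ONE-SIDED PDI

Suppose $\Pi$ is proper. Since $\mathcal G$ contains the constants, $\phi(x)\ne0$. Hence $f_\theta(x)$ has a posterior density $\pi_x$, with distribution function $F_x$.

The maximum of $m$ draws has density $mF_x^{m-1}\pi_x$, and the minimum has density $m(1-F_x)^{m-1}\pi_x$. Summing over $m$ gives $P^*(J=j,\bar f(x)\in da)=h_j(a)\,da$, where
$$h_1=\frac{\gamma_1\pi_x}{\beta(1-\gamma_1F_x)},\qquad h_0=\frac{\gamma_0\pi_x}{\beta\{1-\gamma_0(1-F_x)\}}. \tag{4}$$
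The ratio $h_j/\pi_x$ lies between $(1-e^{-\beta\alpha_j})/\beta$ and $(e^{\beta\alpha_j}-1)/\beta$. Consequently,
$$\max(\kappa,\alpha_je^{-\beta})\,\pi_x\le h_j\le\alpha_je^{\beta}\pi_x. \tag{5}$$

Passing from $\Pi$ to $\Pi^x$ downweights only those $\theta$ with $f_\theta(x)\notin[0,1]$. So $|\tau(x)|\le\Pi\{f_\theta(x)\notin[0,1]\}$, and (5) yields
$$\kappa|\tau(x)|\le P^*(J=j,O_x),\qquad j=0,1. \tag{6}$$
This also holds when $\Pi$ is improper, because the right side is then $\alpha_j$. It follows that $\nu(x)\in[0,1]$ when $P^*(O_x)>0$, and that $\tau(x)=0$ otherwise.

Define $G=\eta(X,\bar f(X))-J$ off $O_X$, and $G=0$ on $O_X$. Step 3 gives $P^*(\hat f(x)=+\infty)=P^*(J=1,O_x)+\kappa\tau(x)$. Since $P^*(J=1)=\alpha$,
$$E[g(X)\{\eta(X,\hat f(X))-\alpha\}]=E[g(X)\{G+\kappa\tau(X)\}]. \tag{7}$$

## B PROOF OF THEOREMS FOR ONE-SIDED PDI

### B.1 Proof of Theorem 4.1

The theorem is the case $r\equiv1$ of the following identity. Products with $G$ are taken to be zero on $O_X$.

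**Lemma B.1.** *Suppose $r$ is bounded, and let $\bar r(x)=\int_0^1r(x,a)\,da$. For every $g\in\mathcal G$,*
$$E[g(X)\{\eta(X,\hat f(X))-\alpha\}]=E\Big[g(X)\Big(\{1-r(X,\bar f(X))\}G+\lambda\{\bar r(X)-1\}\tau(X)\Big)\Big].$$

*Proof.* Assume $g\not\equiv0$. Complete the new patient $X=X_{n+1}$ to an independent copy $(X_{n+1},A_{n+1},B_{n+1},T_{n+1})$ of the others. Put $w_i=e^{-\beta\ell_i}$. Let $\Omega$ be the event that the posterior based on all $n+1$ patients is proper. This event is symmetric in the patients.

*Step 1: translation along $g$.* Write the elements of $f_0+\mathcal G$ as $u+sg$, where $s\in\mathbb R$ and $u$ ranges over an affine complement. Normalize Lebesgue measure $du$ so that $d\theta=du\,ds$.

When $g(X_i)\ne0$, put $s_i(t,u)=\{t-u(X_i)\}/g(X_i)$ and
$$z_i(t)=\frac1{|g(X_i)|}\int\prod_{j\ne i}w_j\big(u(X_j)+s_i(t,u)g(X_j)\big)\,du.$$
This is the unnormalized posterior density of $f_\theta(X_i)$ with patient $i$ left out. It does not involve $(A_i,B_i,T_i)$. On $\Omega$, the integral $\int z_iw_i\,dt$ equals the normalizing constant $Z\in(0,\infty)$ of the full posterior, for every such $i$. Define
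$$\sigma_i=\frac{\int z_i\,dw_i}{\int z_iw_i\,dt}$$
on $\Omega\cap\{g(X_i)\neq0\}$, and $\sigma_i=0$ elsewhere.

For a discarded patient, $\int z_i\,|dw_i|\le\beta\lambda Z$. For a retained patient, $dw_i$ is a single atom at $A_i$. In that case $z_i(A_i)<\infty$ almost surely, because $\int z_i\,dt\le e^\beta Z$ and $A_i$ has a density.

On $\Omega$, some discarded patient has $g(X_i)\ne0$. Hence the piecewise smooth function
$$s\mapsto\prod_{i=1}^{n+1}w_i\big(u(X_i)+sg(X_i)\big)$$
tends to zero at $\pm\infty$. Its jumps occur at the points $s_i(A_i,u)$ of retained patients. The doses have a joint conditional density, so by Fubini's theorem, almost surely these points are distinct for almost every $u$.

The total increment of this function, including jumps, is zero. Expand that increment by the product rule, substitute $t=u(X_i)+sg(X_i)$ in the $i$th term, integrate over $u$ and divide by $Z$. The result is
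$$\sum_{i=1}^{n+1}g(X_i)\,\sigma_i=0\quad\text{almost surely}. \tag{8}$$

*Step 2: the new patient's term.* Condition on the first $n$ patients and on $X=x$ with $g(x)\ne0$.

The new patient is discarded with probability $1-\rho\bar r(x)$. Then $w_{n+1}'/w_{n+1}=-\beta\lambda\{I(t>1)-I(t<0)\}$, so $\sigma_{n+1}=-\beta\lambda\tau(x)$.

The new patient is retained with dose in $da$ with probability $\rho r(x,a)\,da$. Then $\Omega$ holds exactly when $\Pi$ is proper, in which case $z_{n+1}$ is proportional to $\pi_x$. There are two cases.

- If $B_{n+1}=0$, then $w_{n+1}(t)=1-\gamma_1I(t\le a)$, and (4) gives $\sigma_{n+1}=\beta h_1(a)$.
- If $B_{n+1}=1$, then $w_{n+1}(t)=1-\gamma_0I(t>a)$, and (4) gives $\sigma_{n+1}=-\beta h_0(a)$.

Set $h_0=h_1=0$ when $\Pi$ is improper. The conditional mean of $\sigma_{n+1}/\beta$ is therefore
$$\rho\int_0^1r\,\{(1-\eta)h_1-\eta h_0\}\,da-\lambda\{1-\rho\bar r(x)\}\tau(x).$$
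By the meaning of $h_j$, the integral is the conditional mean of $-r(X,\bar f(X))G$. The same calculation shows that $E|\sigma_{n+1}|<\infty$, since $\int(h_0+h_1)\le1$.

*Step 3: exchangeability.* The summands in (8) are integrable and identically distributed, so each has mean zero. Thus
$$E\Big[g(X)\Big(r(X,\bar f(X))G+\frac\lambda\rho\{1-\rho\bar r(X)\}\tau(X)\Big)\Big]=0.$$
Subtract this from (7) and use $\kappa=\lambda(1-\rho)/\rho$. ∎

### B.2 Proof of Theorem 4.2

Use the basis in (A2). Let $\psi(t)=\min(t^2,1)$ and $Q(f)=E_X\psi(f(X)-f^*(X))$.

The excess risk at $x$ is the integral of $|\eta(x,a)-\alpha|$ over the doses in $[0,1]$ that lie between $f(x)$ and $f^*(x)$. For $f$ with values in $[0,1]\cup\{\pm\infty\}$, (A1) therefore gives
$$\frac{Q(f)}{2K^3}\le R(f)-R(f^*)\le\frac K2Q(f),\qquad E_X\{\eta(X,f(X))-\alpha\}^2\le K^2Q(f). \tag{9}$$
Also $P_X(|f|=\infty)\le Q(f)$ and $\varepsilon_0^2\le Q(f_0)$. It remains to prove
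$$E\,Q(\hat f)\le C(\beta^2+\varepsilon_0^2). \tag{10}$$
We may assume that $n$ exceeds any fixed constant.

We need a weak form of the geometric Brascamp–Lieb inequality (Ball, 1989), which has a short proof by volume sampling.

**Lemma B.2.** *Let $H(x,y)\ge0$ be measurable. Suppose that, for all $x$,*
$$\int\exp\{-H(x,\|\phi(x)\|t)/\|\phi(x)\|^2\}\,dt\le b.$$
*Then $\int\exp\{-E\,H(X,\theta^\top\phi(X))\}\,d\theta\le(\sqrt e\,b)^k$.*

*Proof.* Let $\Delta=\det(\phi(x_1),\dots,\phi(x_k))$. Expanding the determinant and using orthonormality shows that $\Delta^2/k!$ is a probability density with respect to $P_X^k$, with one-point marginals $\|\phi\|^2/k$. Writing $E'$ for its expectation, we have
$$E\,H(X,\theta^\top\phi(X))=E'\sum_{j=1}^k\frac{H(x_j,\theta^\top\phi(x_j))}{\|\phi(x_j)\|^2}.$$
Apply Jensen's inequality and change variables to $t_j=\theta^\top\phi(x_j)/\|\phi(x_j)\|$. The integral is then at most
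$$b^k\,E'\frac{\prod_j\|\phi(x_j)\|}{|\Delta|}=\frac{b^k}{k!}\int|\Delta|\prod_j\|\phi(x_j)\|\,dP_X^k\le b^k\sqrt{\frac{k^k}{k!}}\le(\sqrt e\,b)^k,$$
by the Cauchy–Schwarz inequality. ∎

*Step 1: moments.* Write $Q_\theta=Q(f_\theta)$, and put
$$U_{i,\theta}=\ell_i(f_\theta(X_i))-\ell_i(f^*(X_i)),\qquad V_{i,\theta}=T_iU_{i,\theta},\qquad L_\theta=\sum_{i=1}^nU_{i,\theta}.$$
Then $U_{i,\theta}\ge V_{i,\theta}$, and
$$V_{i,\theta}=T_i(B_i-\alpha)\{I(f_\theta(X_i)>A_i)-I(f^*(X_i)>A_i)\}\in[-1,1].$$
By (A1) and (A3), $cQ_\theta\le EV_{i,\theta}\le CQ_\theta$ and $EV_{i,\theta}^2\le C\sqrt{Q_\theta}$. Use $e^{-y}\le1-y+y^2$ on $[-1,1]$, and then the arithmetic–geometric mean inequality. For a constant $c_1\in(0,1]$,
$$Ee^{-\beta U_{i,\theta}}\le\exp\big(-c\beta Q_\theta+C\beta^2\sqrt{Q_\theta}\big)\le\exp(-2c_1\beta Q_\theta+C\beta^3). \tag{11}$$
Since $\omega(f_\theta)\le(|f_\theta-f^*|-1/K)_+\le K(f_\theta-f^*)^2$, we also have
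$$EU_{i,\theta}\le C\|f_\theta-f^*\|_2^2. \tag{12}$$

*Step 2: bounded parameters.* Put $v=(\beta n)^{-k/2}$ and
$$N=\int_{\|\theta\|\le n}e^{c_1\beta nQ_\theta-\beta L_\theta}\,d\theta.$$
By (11) and $n\beta^3=k$,
$$EN\le e^{Ck+1}\int\exp(-c_1\beta nQ_\theta-\|\theta\|^2/n^2)\,d\theta.$$
Apply Lemma B.2 with $H(x,y)=c_1\beta n\,\psi(f_0(x)+y-f^*(x))+y^2/n^2$. Splitting according to whether $\psi<1$, we may take
$$b=\sqrt{\frac{\pi}{c_1\beta n}}+n\sqrt\pi\,e^{-c_1\beta n/(Kk)}.$$
Because $\beta n/k\ge(\log n)^{4/3}$, we have $b\le C/\sqrt{\beta n}$. Hence $EN\le e^{Ck}v$.

*Step 3: large parameters.* We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $b'$, whose mean has smallest eigenvalue $m$. The smallest eigenvalue of the sum exceeds $m/2$ with probability at least $1-ke^{-m/(8b')}$.

Since $P(T_i=0|X_i)\ge1/2$, the event
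$$\mathcal E=\Big\{\sum_{i:T_i=0}\phi(X_i)\phi(X_i)^\top\succeq\tfrac n4I_k\Big\}$$
has $P(\mathcal E^c)\le ke^{-n/(16Kk)}\le C/n$. On $\mathcal E$ the posterior is proper, and
$$\sum_{i:T_i=0}|\theta^\top\phi(X_i)|\ge\frac{n\|\theta\|}{4\sqrt{Kk}}.$$
As $\omega(f_0+y)\ge|y|-1$ and $k\le n$, this gives $L_\theta\ge c\sqrt n\|\theta\|-2n$.

Now $\beta\sqrt n\ge n^{1/6}$, so for large $n$ and $\|\theta\|>n$ we have $\beta L_\theta\ge2\|\theta\|$. Also $c_1\beta nQ_\theta\le\|\theta\|$ there. Therefore, on $\mathcal E$,
$$\int_{\|\theta\|>n}e^{c_1\beta nQ_\theta-\beta L_\theta}\,d\theta\le\int_{\|\theta\|>n}e^{-\|\theta\|}\,d\theta\le e^{-n/2}(4\sqrt k)^k\le v.$$
The last inequality uses $k\le n/(\log n)^2$.

*Step 4: the normalizing constant.* Let $\theta_0$ attain $\varepsilon_0$, and let $\Gamma$ be the Gaussian law with mean $\theta_0$ and covariance $I_k/(\beta n)$. Its entropy is at least $\log v$. By Jensen's inequality,
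$$\log\int e^{-\beta L_\theta}\,d\theta\ge\log v-W,\qquad W=\beta\int L_\theta\,d\Gamma.$$
We have $W\ge-\beta n$, and (12) gives $EW\le C(\beta n\varepsilon_0^2+k)$.

*Step 5: conclusion.* On $\mathcal E$, Jensen's inequality and Steps 3 and 4 give
$$c_1\beta n\int Q_\theta\,d\Pi\le\log\int e^{c_1\beta nQ_\theta}\,d\Pi\le\log(1+N/v)+W.$$
By Step 2, $E\log(1+N/v)\le Ck$. Also $E[W;\mathcal E]\le EW+\beta nP(\mathcal E^c)$. Since $k/(\beta n)=\beta^2$,
$$E\Big[\int Q_\theta\,d\Pi;\ \mathcal E\Big]\le C(\beta^2+\varepsilon_0^2).$$

By (5), the density of $\bar f(x)$ is at most $e\,\pi_x$. Replacing an out-of-range value by $\pm\infty$ multiplies $\psi$ by at most $K^2$. The event $\mathcal E^c$ contributes at most $C/n$. This proves (10). ∎

### B.3 Proof of Theorem 4.3

Put $\bar Q=E\,Q(\tilde f)$. By (9), it suffices to show $\bar Q\ge c(k/n)^{2/3}$.

Let $\chi(t)=\min\{1,(2-|t|)_+\}$. For $0<h\le h_*:=\kappa/(2K)$, define
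$$v_j(x,a)=\phi_j(x)\,\chi\big(\{a-f^*(x)\}/h\big),\qquad v_j(x,\pm\infty)=0.$$
On the support of $v_j$, we have $\eta\in[\kappa,1-\kappa]$. The function $v_j$ is bounded and uniformly Lipschitz in $a$. Hence, for small $|s|$, the curves $\eta+sv_j$ are nondecreasing and take values in $[0,1]$.

Perturb $P$ in this way, keeping the law of $(X,A)$ and the law of $Y$ given $(X,A,B)$. The left side of (1), with $g=\phi_j$, is a polynomial in $s$ that vanishes near zero. Its derivative at zero gives
$$E[\phi_j(X)\,v_j(X,\tilde f(X))]=-E[D_j\Sigma_j], \tag{13}$$
where
$$D_j=E\big[\phi_j(X)\{\eta(X,\tilde f(X))-\alpha\}\mid\text{data}\big],\qquad \Sigma_j=\sum_{i=1}^n\frac{v_j(X_i,A_i)(B_i-\eta_i)}{\eta_i(1-\eta_i)}$$
and $\eta_i=\eta(X_i,A_i)$.

Bessel's inequality, Jensen's inequality and (9) give $\sum_jED_j^2\le K^2\bar Q$. The summands of $\Sigma_j$ are independent and centered, and $p\le K$, so $E\Sigma_j^2\le4Knh/\kappa^2$.

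By (A2) and Markov's inequality, the left sides of (13) sum to at least
$$k-Kk\,P(|\tilde f(X)-f^*(X)|>h)\ge k(1-K\bar Q/h^2).$$
The Cauchy–Schwarz inequality now yields
$$k(1-K\bar Q/h^2)\le C\sqrt{\bar Q\,nkh}\qquad\text{for all }h\in(0,h_*].$$

In particular $\bar Q>0$. If $2K\bar Q>h_*^2$, the claim follows from $k\le n$. Otherwise take $h^2=2K\bar Q$ to obtain $\bar Q^{3/2}\ge ck/n$. ∎

### B.4 Proof of Theorem 4.4

Suppose $\Pi$ is proper, and condition on the data, the $T_i$, $X$ and $\bar f(X)$. The log-odds of $J=1$ are then $\log(h_1/h_0)$. By (5), they differ from $\log\{\alpha/(1-\alpha)\}$ by at most $2\beta$. So the conditional mean of $J$ is within $\beta$ of $\alpha$.

Also $\lambda|\tau(x)|\le P^*(O_x)$, by (6) and $\lambda\le\kappa$. Lemma B.1 therefore bounds the calibration error by
$$\zeta\,E\Big[|g(X)|\big\{|\eta(X,\hat f(X))-\alpha|+\beta+I(O_X)\big\}\Big].$$
Apply the Cauchy–Schwarz inequality and Theorem 4.2. ∎

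## C THEORETICAL RESULTS FOR TWO-SIDED PDI

Call a curve *unimodal* if it is nondecreasing up to some dose and nonincreasing afterwards. Chen, Li and Yu split the two-sided problem at a function $\mu(x)\in[0,1]$. We use the same idea, with $\mu$ fixed or fitted on independent data, and run Section 3.2 twice at level $(1+\alpha)/2$:

- The doses $A$ with labels $\max\{B,I(A>\mu(X))\}$ give $\hat f_L$.
- The doses $1-A$ with labels $\max\{B,I(A<\mu(X))\}$ give $1-\hat f_U$.

Set $\hat I(x)=[\hat f_L(x),\hat f_U(x)]\cap[0,1]$ if $\hat f_L(x)\le\mu(x)\le\hat f_U(x)$, and $\hat I(x)=\emptyset$ otherwise.

**Theorem C.1.** *If $q=p$ and every $\eta(x,\cdot)$ is unimodal, then $\hat I$ satisfies (2), for every $n$ and every choice of $\mu$.*

*Proof.* Let $\eta_L,\eta_U$ be the success curves of the two modified labels, on the original dose scale. Thus $\eta_L(x,-\infty)=\eta_U(x,+\infty)=0$. We claim that
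$$\inf_{a\in\hat I(x)}\eta(x,a)\ge\eta_L(x,\hat f_L(x))+\eta_U(x,\hat f_U(x))-1.$$

This is immediate if $\hat I(x)$ is empty. If it is nonempty and an endpoint is infinite, the right side is at most zero. In the remaining case, $\eta_L$ and $\eta_U$ agree with $\eta$ at their respective endpoints. By unimodality the infimum is the smaller of these two values, which is at least their sum minus one.

Multiply by $g\ge0$, take expectations, and apply Theorem 4.1 twice. ∎

Suppose both one-sided problems meet the conditions of Theorem 4.2 with $\varepsilon_0\to0$. The endpoints then converge to the doses at which $\eta=(1+\alpha)/2$, so the limit is smaller than the level-$\alpha$ PDI. The next result shows that no lower level is attainable.

**Theorem C.2.** *Fix an atomless covariate distribution and a propensity score. Suppose a rule outputs closed intervals $\hat I$ and satisfies (2) for $g\equiv1$ whenever all curves are continuous and unimodal. Let $P$ be one such distribution, with curves $\eta$ and a measurable mode $\mu(x)$. Define*
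$$\Lambda(x,[s,t])=\{\eta(x,s)+\eta(x,t)-1\}_+\quad\text{if }s<\mu(x)<t,$$
*and $\Lambda=1$ for all other intervals. Then $E_P\,\Lambda(X,\hat I(X))\ge\alpha$ for every $n$.*

*In particular, suppose the endpoints converge in probability to $s(X)<\mu(X)<t(X)$, where $\eta(X,s(X))=\eta(X,t(X))=\alpha'$. Then $\alpha'\ge(1+\alpha)/2$.*

*Proof.* For $u\in(0,1)$, define the closed interval
$$\mathcal W(x,u)=\{a<\mu(x):\eta(x,a)\ge u\}\cup\{\mu(x)\}\cup\{a>\mu(x):\eta(x,a)\ge1-u\}.$$
If $U$ is uniform on $(0,1)$, then $P\{a\in\mathcal W(x,U)\}=\eta(x,a)$ for $a\ne\mu(x)$.

For $s<\mu(x)<t$, the inclusion $[s,t]\subset\mathcal W(x,U)$ holds exactly when $1-\eta(x,t)\le U\le\eta(x,s)$. Hence, for every closed interval $I$,
$$P\{I\subset\mathcal W(x,U)\}\le\Lambda(x,I). \tag{14}$$

Partition the covariate space into $N$ cells of equal probability. Attach an independent uniform variable to each cell, and let $U(x)$ be the variable of the cell containing $x$. For each realization and each $\epsilon>0$, the curves
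$$\eta_\epsilon(x,a)=\big\{1-\operatorname{dist}\big(a,\mathcal W(x,U(x))\big)/\epsilon\big\}_+$$
are continuous and unimodal, so (2) holds for them. Throughout, keep the law of $Y$ given $(X,A,B)$ as under $P$.

As $\epsilon\downarrow0$, the law of the sample converges in total variation to the law in which $B_i=I\{A_i\in\mathcal W(X_i,U(X_i))\}$. The infimum of $\eta_\epsilon(x,\cdot)$ over a closed interval converges to the indicator that the interval lies in $\mathcal W(x,U(x))$. Averaging over the cell variables, we obtain under this limiting law
$$P\{\hat I(X)\subset\mathcal W(X,U(X))\}\ge\alpha.$$

With probability at least $1-n(n+1)/(2N)$, the covariates $X,X_1,\dots,X_n$ lie in distinct cells. On that event the experiment can be coupled exactly with one in which each patient has a separate uniform variable. In the latter experiment the sample has law $P^n$, and the new patient's variable is independent of $X$ and of $\hat I$.

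Let $N\to\infty$ and apply (14) to obtain the first assertion. For the second, continuity and bounded convergence give $(2\alpha'-1)_+\ge\alpha$. ∎
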